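# The Running Time of Dual Approximation for the Generalized Assignment Problem with Minimum Quantities

Claude

*Autonomous unpublished manuscript*

**Abstract**

The dual approximation algorithm of Krumke and Thielen for the generalized assignment problem with minimum quantities tries all $2^m$ subsets of the $m$ bins. If no item exceeds a $1/\delta$ fraction of a minimum quantity, it attains the optimum profit and fills each open bin to at least a fraction $\lambda=1-1/\delta$ of its minimum quantity. We study how far the base 2 can be lowered as a function of $\lambda$. Our lower bounds assume that satisfiability of polynomial-size CNF formulas of unbounded width in $N$ variables requires randomized time $2^{(1-o(1))N}$. They hold even if capacities may be ignored.

Under this assumption, the factor $1-1/\delta$ is a threshold. For every larger $\lambda$, no base below 2 is possible. For every smaller $\lambda$, we give a randomized algorithm with base $1+\lambda+1/\delta<2$, and this distance from 1 is optimal up to a constant factor. For $(1,\beta)$-approximation with $\delta\ge\beta^2$, we show under the same assumption that the optimal base is $\exp((1+o(1))/(e\beta))$ as $\beta\to\infty$. The algorithms are unconditional.

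*Keywords:* assignment problems, approximation algorithms, exponential time algorithms, computational complexity

## 1. Introduction

Krumke and Thielen [1] introduced a version of the generalized assignment problem in which a bin may be used only if it receives a prescribed minimum load.

**Definition 1 (GAP with Minimum Quantities (GAP-MQ)).**

INSTANCE: $m$ bins with minimum quantities $q_j\in\mathbb N$ and capacities $B_j\ge q_j$, and $n$ items with sizes $s_{i,j}\in\mathbb N$ and profits $p_{i,j}\in\mathbb N$.

TASK: Choose a set of open bins and pack some of the items into them so that each open bin $j$ has load in $[q_j,B_j]$ and the profit is maximum.

We write $\mathsf{OPT}$ for the optimum profit and $|I|$ for the encoding length of an instance. The case of unit sizes is the *seminar assignment problem* (SAP). An instance is *$\delta$-small* if $q_j\ge\delta s_{i,j}$ for all $i,j$. Throughout, $\delta>1$ and $0<\lambda\le1$ are rational constants.

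**Definition 2.** A *$\lambda$-packing* is a packing in which every open bin $j$ has load at least $\lambda q_j$. A *$\lambda$-algorithm* returns, with probability at least $2/3$, a $\lambda$-packing of profit at least $\mathsf{OPT}$. It has *base* $c\ge1$ if it runs in time $c^m|I|^{\mathcal O(1)}$.

Definition 2 does not restrict the violation of the capacities, which we state separately for each algorithm. A *$(1,\beta)$-approximation algorithm* is a $(1/\beta)$-algorithm that exceeds the capacities by a factor of at most $\beta$.

The main algorithmic result of [1] is a $(1-1/\delta)$-algorithm for $\delta$-small instances that exceeds the capacities by a factor of at most $1+1/\delta$. It solves one linear program for each subset of the bins, so it has base 2. This enumeration limited the experiments in [1] to ten bins. We ask when it can be avoided, and how much time a larger violation can save.

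Our lower bounds are reductions from satisfiability. Let $\sigma\le1$ be the infimum of all $s>0$ such that, for every constant $C$, a randomized algorithm decides CNF formulas with $N$ variables and at most $N^C$ clauses in time $\mathcal O(2^{sN})$. We prove all lower bounds in terms of $\sigma$. They are strongest if $\sigma=1$, and we know of no algorithm showing $\sigma<1$. The clauses here have unbounded width. We do not use the Exponential Time Hypothesis or its strong form, which concern bounded width and are reported to have been refuted [2, 3].

### 1.1. Previous Work

The rounding procedure in [1] extends that of Shmoys and Tardos [4]. Later work treated polynomial time approximation of SAP [5, 6] and of matchings with lower quotas [7], without violation of the constraints. We are not aware of a dual approximation algorithm for GAP-MQ with base below 2.

Cygan et al. [8] reduced satisfiability to the exact hitting set problem while preserving the exponent. Bar-Noy and Rabanca [6] encoded covering problems in SAP by means of dummy students. Together, these ideas explain why the base 2 should be necessary for solving SAP exactly. Known lower bounds for approximate covering, such as [9, 10], are parameterized by the solution size and do not determine a base.

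Fomin et al. [11] obtained fast exponential time algorithms by combining a random initial set with a procedure that completes it. Esmer et al. [12] extended this method to approximation. They also showed that a monotone subset minimization problem on $m$ elements can be $\beta$-approximated with base
$$\operatorname{brute}(\beta)=1+\frac{(\beta-1)^{\beta-1}}{\beta^\beta},$$
which is optimal in a membership oracle model. These algorithms do not apply to GAP-MQ, because opening one more bin can destroy feasibility or lower the profit.

Our reduction concerns constraints that may be satisfied from short lists of values, as in [13, 14]. Its decoding argument adapts the use of advice for tensor codes from [15, 16]. List recoverable codes have also been used for parameterized set cover [10].

### 1.2. Our Contribution

Table 1 summarizes our results for $\delta$-small instances. The lower bounds hold even if the sizes are independent of the bins and all profits are in $\{0,1\}$.

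| guarantee | lower bound on the base if $\sigma=1$ | base achieved |
|---|---|---|
| $\lambda>1-1/\delta$ | $2$ | – |
| $\lambda=1-1/\delta$, $\delta\to\infty$ | $2-\mathcal O(\log\delta/\delta)$ | $2$ [1] |
| $\lambda=1/2$, $\delta=2$ | $3^{1/3}>1.442$ | $2$ [1] |
| $\lambda<1-1/\delta$ | $1+(\lambda+1/\delta)/11$ | $1+\lambda+1/\delta$ |
| $1/2<\lambda<1-1/\delta$ | $3^{1/3}$ | $1+\lambda+1/\delta$ |
| $\lambda=1/2$, $\delta>2$ | $5/4$ | $3/2+1/\delta$ |
| $\lambda=1/\beta$, $\delta\ge\beta^2$, $\beta\to\infty$ | $\exp(1/(e\beta+1))$ | $\exp((1+o(1))/(e\beta))$ |

*Table 1: Summary of the results.*

If $\sigma=1$, the first and fourth rows show that the factor of Krumke and Thielen marks where exhaustive enumeration becomes unavoidable. The last row determines the exponent for large violation factors, including its leading constant. There, GAP-MQ is asymptotically no harder than a monotone problem. For $\lambda$ slightly above $1/2$ it is strictly harder, since $3^{1/3}>\operatorname{brute}(2)=5/4$.

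The hard instances have $2^{o(m)}$ items, which suffices to rule out running times $c^m|I|^{\mathcal O(1)}$. We do not determine the exact base for a fixed $\lambda<1$. We also leave open which side of the threshold the point $\lambda=1-1/\delta$ lies on.

Sections 2 and 3 contain the lower bounds, and Sections 4 and 5 contain the algorithms.

## 2. The Grouped Hitting Set Problem

In this section, we prove a lower bound for an auxiliary promise problem. Fix integers $1\le a\le\tau<b$.

**Definition 3 (Grouped Hitting Set Problem (GHS$(a,\tau,b)$)).**

INSTANCE: A set $V$ of $m$ elements, partitioned into groups of size $b$, and a family $\mathcal F$ of subsets of $V$.

TASK: Answer yes if some set with exactly $a$ elements from each group meets every member of $\mathcal F$. Answer no if no set with at most $\tau$ elements from each group does so.

We let
$$\Gamma=\Gamma(a,\tau,b):=\left(\binom ba\Big/\binom\tau a\right)^{1/b}>1.$$
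Choosing $\tau$ random elements from each group covers a given solution with probability $\Gamma^{-m}$. Hence, the problem can be solved with base $\Gamma$, and the following bound is tight if $\sigma=1$.

**Theorem 1.** *If a bounded-error algorithm solves GHS$(a,\tau,b)$ in time $c^m|I|^{\mathcal O(1)}$, where $c\ge1$, then $c\ge\Gamma^\sigma$.*

We start by describing the reduction. Fix a rational $\gamma\in(0,1/2)$. Hidden constants may depend on $a,\tau,b,\gamma$, and $\log$ denotes the binary logarithm. Let $\varphi$ be a formula with $N$ variables, $N$ large, whose clauses have at most $w:=\lceil\log^2N\rceil$ literals. Set
$$h:=\lceil N^{1/3}\rceil,\qquad d:=\lceil\gamma h\rceil,\qquad \ell:=\left\lceil\frac N{(h-d)^2}\right\rceil,\qquad g:=\left\lceil\frac{(1+\gamma)\ell}{b\log\Gamma}\right\rceil.$$

Let $\mathbb F$ be the field with $2^\ell\ge h$ elements. By a *codeword*, we mean a word of a fixed Reed–Solomon code over $\mathbb F$ of length $h$ and dimension $h-d$. Distinct codewords differ in more than $\gamma h$ coordinates.

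We store the variables of $\varphi$ in the bits of an $(h-d)\times(h-d)$ array over $\mathbb F$. By linearity, every such array extends to an $h\times h$ matrix whose rows and columns are codewords. We refer to rows and columns as *lines*.

Choose a function $f:\mathbb F^h\to\mathbb F^d$ uniformly at random. Each line receives $d$ additional positions, which are meant to hold the checksum $f(v)$ of its content $v$. Thus, a line has $h+d$ positions, and there are $h^2+2hd$ positions in total.

The set $V$ contains one *block* of $g$ groups for each position. For each symbol $\xi\in\mathbb F$, we independently choose a uniformly random subset $\psi(\xi)$ of a block with exactly $a$ elements from each group. The same map $\psi$ is used in all blocks. The number of elements is
$$m=(h^2+2hd)\,bg\le\left(\frac{(1+2\gamma)(1+\gamma)}{(1-\gamma)^2}+o(1)\right)\frac N{\log\Gamma}.\tag{1}$$

Let $U$ be a set of at most $\sqrt h$ lines, and let $V_U$ be the union of the blocks of their positions. A *local solution* on $U$ assigns symbols to these positions so that

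1. each line of $U$ holds a codeword together with its checksum, and
2. each clause whose variables are all stored in these positions is satisfied.

Its *encoding* is the subset of $V_U$ obtained by applying $\psi$ at each position. For every such $U$ and every $W\subseteq V_U$ that contains the encoding of no local solution on $U$, we add $V_U\setminus W$ to $\mathcal F$. Then $T\subseteq V$ is a hitting set if and only if, for every $U$, it contains the encoding of a local solution on $U$.

There are at most $(2h+1)^{\sqrt h}$ sets $U$. Each has $|V_U|=\mathcal O(h^{3/2}\ell)=\mathcal O(N^{5/6})$ and admits $2^{\mathcal O(N^{5/6})}$ assignments of symbols. The tables of $f$ and $\psi$ have size $2^{\mathcal O(N^{2/3})}$. Hence, the instance can be constructed in time $2^{o(N)}$.

**Lemma 2.** *There are constants $L,L'$ such that the following hold with probability $1-o(1)$:*

*(a) Each subset of a block with at most $\tau$ elements from each group contains $\psi(\xi)$ for at most $L$ symbols $\xi$.*

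*(b) For all sets $\Lambda_1,\dots,\Lambda_{h+d}\subseteq\mathbb F$ of size at most $L$, at most $L'$ vectors $v\in\mathbb F^h$ satisfy $(v,f(v))\in\Lambda_1\times\dots\times\Lambda_{h+d}$.*

**Proof.** A fixed subset as in (a) contains $\psi(\xi)$ with probability at most $\Gamma^{-bg}\le2^{-(1+\gamma)\ell}$. A union bound over the subsets and over $L$ distinct symbols bounds the failure probability by $2^{bg-\gamma\ell L}$. Since $bg=\mathcal O(\ell)$, this tends to zero for a large constant $L$.

For (b), we may assume that all sets have size exactly $L$. There are at most $|\mathbb F|^{2hL}$ choices for the sets. For each choice, at most $L^h$ vectors $v$ are eligible, and their checksums independently lie in the last $d$ sets with probability $(L/|\mathbb F|)^d$. The failure probability is therefore at most
$$|\mathbb F|^{2hL}\left(L^{2h}|\mathbb F|^{-\gamma h}\right)^{L'}.$$
For large $N$, we have $L^2\le|\mathbb F|^{\gamma/2}$. With $L':=\lceil6L/\gamma\rceil$, the bound is at most $|\mathbb F|^{-hL}$. □

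**Lemma 3.** *If $\varphi$ is satisfiable, the constructed instance is a yes-instance. If $\varphi$ is unsatisfiable and the conclusions of Lemma 2 hold, it is a no-instance.*

**Proof.** Given a satisfying assignment, we form the matrix and its checksums and apply $\psi$ at every position. This yields a hitting set with exactly $a$ elements from each group.

Now let $\varphi$ be unsatisfiable, and suppose that $T$ is a hitting set with at most $\tau$ elements from each group. The *list* of a position consists of the symbols $\xi$ for which $T$ contains $\psi(\xi)$ in the corresponding block. A *candidate* for a line is a codeword that, together with its checksum, is consistent with the lists. By Lemma 2, each line has at most $L'$ candidates.

There are at most $hL'^2$ pairs of distinct candidates that belong to a common row. Each pair differs in more than a $\gamma$ fraction of the columns, so among any collection of pairs, some column distinguishes a $\gamma$ fraction. Choosing columns greedily yields a set $\mathcal C$ of $\mathcal O(\log h)$ columns that distinguishes the candidates of every row. In the same way, we obtain a set $\mathcal R$ of $\mathcal O(\log\log h)$ rows that distinguishes the candidates of every column in $\mathcal C$.

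An *advice* $\alpha$ is a choice of one candidate for each row in $\mathcal R$. There are at most $L'^{|\mathcal R|}=(\log h)^{\mathcal O(1)}$ such choices. For each column in $\mathcal C$, at most one candidate agrees with $\alpha$. If all these candidates exist, then at most one candidate of each row agrees with them. Let $X^\alpha$ be the matrix formed by these row candidates, with a zero row wherever none is determined. The assignment stored in $X^\alpha$ violates some clause $K_\alpha$ of $\varphi$.

Let $U$ consist of $\mathcal R$, $\mathcal C$, and all rows that store a variable of some $K_\alpha$. Then $|U|=(\log N)^{\mathcal O(1)}\le\sqrt h$, so $T$ contains the encoding of a local solution on $U$. This local solution assigns a candidate to every line of $U$, and these candidates agree where lines cross.

Its rows in $\mathcal R$ form an advice $\alpha$. Its columns in $\mathcal C$ are then the candidates determined by $\alpha$, so all its rows agree with $X^\alpha$. It therefore violates $K_\alpha$, although all variables of $K_\alpha$ are stored in $U$. This is a contradiction. □

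**Proof of Theorem 1.** Consider a formula with $N$ variables and $M\le N^C$ clauses. We first apply the width reduction of Schuler [17]. While some clause has more than $w$ literals, we branch: either we shorten the clause to its first $w$ literals, or we set these literals to false. A path of the branching tree has at most $M$ steps of the first kind and at most $N/w$ steps of the second kind. Hence, there are at most $(M+N+1)^{N/w}=2^{o(N)}$ leaves. The formula is satisfiable if and only if the formula at some leaf is.

At each leaf, we apply the reduction and the assumed algorithm $\mathcal O(N)$ times and take the majority answer. By Lemmas 2 and 3, this decides satisfiability with bounded error in time $c^m2^{o(N)}$, with $m$ as in (1). Letting $\gamma\to0$ gives $\sigma\le\log c/\log\Gamma$. □

## 3. Lower Bounds for SAP and GAP-MQ

In this section, we transfer Theorem 1 to dual approximation. An item has profit one in the bins that it *likes* and profit zero elsewhere. All capacities equal the total size of the items, so they impose no restriction.

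**Theorem 4.** *Let $a\ge1$ and $b>\tau:=\lfloor a/\lambda\rfloor$. Every $\lambda$-algorithm for $\delta$-small instances of SAP has base at least $\Gamma(a,\tau,b)^\sigma$, even if all profits are in $\{0,1\}$.*

**Proof.** Given an instance of GHS$(a,\tau,b)$, let $q$ be the smallest integer with $q\ge\delta$ and $aq+|\mathcal F|<\lambda q(\tau+1)$. Since $\lambda(\tau+1)>a$, we have $q=\mathcal O(|\mathcal F|+1)$.

There is a bin with minimum quantity $q$ for each element of $V$. For each group, there are $aq$ items that like its bins. For each $F\in\mathcal F$, there is one *test item* that likes the bins in $F$.

For a yes-instance, we open the hitting set, give each open bin $q$ items of its group, and put each test item into an open bin that it likes. Thus, $\mathsf{OPT}=n$.

Conversely, in a $\lambda$-packing of profit $n$, every item is in a bin that it likes, so the open bins form a hitting set. The bins of one group receive at most $aq+|\mathcal F|$ items, so at most $\tau$ of them are open. A $\lambda$-algorithm therefore solves GHS$(a,\tau,b)$, and Theorem 1 applies. □

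**Corollary 5.** *Assume $\sigma=1$, and let $c$ be the base of a $\lambda$-algorithm for $\delta$-small instances of SAP.*

*(a) $\ln c\ge\lambda/(e+\lambda)$.*

*(b) If $\lambda>k/(k+1)$ for an integer $k\ge1$, then $c\ge\binom bk^{1/b}$ for every $b>k$. In particular, $c\ge3^{1/3}$ for $\lambda>1/2$, and $c\ge2-\mathcal O(\log\delta/\delta)$ for $\lambda=1-1/\delta$.*

*(c) If $\lambda<1$, then $c\ge\operatorname{brute}(1/\lambda)$.*

**Proof.** For (a), take $a=1$ and $b=\lceil e\tau\rceil$, and note that
$$\ln\Gamma(1,\tau,\lceil e\tau\rceil)\ge\frac1{e\tau+1}.\tag{2}$$

For (b), take $a=k$, which gives $\tau=k$. The first special case is $k=1$ and $b=3$. For the second, we may assume $\delta>2$. We take $k=\lceil\delta\rceil-2$ and $b=2k$, and use $\binom{2k}k\ge4^k/(2k+1)$.

For (c), let $H$ be the entropy function with natural logarithms. Put $v:=e^{-H(\lambda)/\lambda}<\lambda$ and $\kappa:=v/(1+v)$. With $a=\lfloor\kappa b\rfloor$ and $b\to\infty$, Stirling's formula gives
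$$\ln\Gamma\to H(\kappa)-\kappa H(\lambda)/\lambda=\ln(1+v)=\ln\operatorname{brute}(1/\lambda).\qquad\square$$

We now use items whose size is close to the permitted maximum.

**Theorem 6.** *Let $r\ge1$ be an integer such that*
$$r':=r-\lfloor(1-\lambda)\max\{\delta,r\}\rfloor\ge1.$$
*Let $a\ge1$ and $b>\tau:=\lfloor ar/r'\rfloor$. Every $\lambda$-algorithm for $\delta$-small instances of GAP-MQ has base at least $\Gamma(a,\tau,b)^\sigma$, even if the sizes are independent of the bins and all profits are in $\{0,1\}$.*

**Proof.** Put $z:=1/\max\{\delta,r\}$ and $k:=r-r'+1$, so that $kz>1-\lambda$. Fix a positive integer $Q$ such that $s:=zQ$ is an integer and $ks\ge(1-\lambda)Q+1$.

Given an instance of GHS$(a,\tau,b)$, let $u:=|\mathcal F|+1$. The bins are the elements of $V$ and an additional bin 0. All have minimum quantity $Qu$. There are four kinds of items:

1. For each group, $ar$ *large* items of size $su$ that like its bins.
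2. For each $j\in V$, $Q-rs$ *private* items of size $u$ that like bins $j$ and 0.
3. $Q$ items of size $u$ that like only bin 0.
4. For each $F\in\mathcal F$, a test item of size 1 that likes the bins in $F$.

Since $z\le1/r$, we have $Q-rs\ge0$. Since $z\le1/\delta$, the instance is $\delta$-small.

For a yes-instance, we open the hitting set and bin 0. Each open bin in $V$ receives its private items and $r$ large items. Each test item goes to an open bin that it likes, and all remaining items go to bin 0. Thus, $\mathsf{OPT}=n$.

Conversely, in a $\lambda$-packing of profit $n$, the open bins in $V$ form a hitting set. A bin in $V$ with at most $r'-1=r-k$ large items has load at most
$$(Q-rs)u+(r-k)su+|\mathcal F|<(Q-ks+1)u\le\lambda Qu.$$
Hence, every open bin in $V$ contains at least $r'$ large items, and each group has at most $\tau$ open bins. The claim follows from Theorem 1. □

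**Corollary 7.** *Assume $\sigma=1$, and let $c$ be the base of a $\lambda$-algorithm for $\delta$-small instances of GAP-MQ.*

*(a) If $\lambda>1-1/\delta$, then $c\ge2$.*

*(b) If $\lambda=1/2$ and $\delta=2$, then $c\ge3^{1/3}$.*

*(c) In all cases, $c\ge1+(\lambda+1/\delta)/11$.*

**Proof.** For (a), take $r=1$, so that $r'=1$ and $\tau=a$. Let $b=2a\to\infty$.

For (b), take $r=3$, so that $r'=2$, and use $a=\tau=1$ and $b=3$.

For (c), take $r=\lceil\delta\rceil$ and $a=1$. Then $r'=\lceil\lambda r\rceil\ge1$ and $\tau\le\delta+1$, so (2) gives $\ln c\ge1/(7\delta)$. Corollary 5(a) gives $\ln c\ge\lambda/4$. Together, these imply $11\ln c\ge\lambda+1/\delta$. □

## 4. GAP-MQ below the Threshold

In this section, we show that every $\lambda<1-1/\delta$ permits a base below 2. From now on, we let
$$\rho:=\lambda+1/\delta.$$
We fix an optimal packing with incidence vector $x^*$ and set of open bins $S^*$, and let $y^*$ be the incidence vector of $S^*$.

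A *fractional packing* is a vector $x\ge0$ with $\sum_jx_{i,j}\le1$ for every item $i$. We write $s_j(x):=\sum_is_{i,j}x_{i,j}$ and $p(x):=\sum_{i,j}p_{i,j}x_{i,j}$. The following lemma is the rounding result of [1, 4] in additive form.

**Lemma 8.** *Given a fractional packing $x$ into a set $T$ of bins, we can compute in polynomial time a packing $\bar x$ into $T$ with $p(\bar x)\ge p(x)$ and $|s_j(\bar x)-s_j(x)|\le\max_is_{i,j}$ for all $j\in T$.*

**Proof.** For each bin, order the items by nonincreasing size. Require each prefix sum of $\bar x$ in this order to lie between the floor and the ceiling of the corresponding prefix sum of $x$. These constraints and the item constraints come from two laminar families, so their matrix is totally unimodular (cf. [18]). Since $x$ is feasible, an optimal vertex is integral and has profit at least $p(x)$.

Let $s_1\ge\dots\ge s_n\ge s_{n+1}:=0$ be the sizes in one bin, and let $D_k\in[-1,1]$ be the change in its $k$th prefix sum. The load changes by $\sum_k(s_k-s_{k+1})D_k$, which is at most $s_1$ in absolute value. □

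Thus, on a $\delta$-small instance, fractional loads of at least $\rho q_j$ yield a $\lambda$-packing.

A *trial* is a randomized polynomial time procedure that receives an integer target $\Pi\ge0$. It either fails or returns a $\lambda$-packing of profit at least $\Pi$.

**Lemma 9.** *If a trial succeeds with probability at least $c^{-m}/|I|^{\mathcal O(1)}$ whenever $\Pi\le\mathsf{OPT}$, then there is a $\lambda$-algorithm with base $c$. It returns the empty packing or an output of the trial.*

**Proof.** We perform a binary search for $\Pi$, starting with the bounds 0 and $1+\sum_{i,j}p_{i,j}$. At each step, we repeat the trial $c^m|I|^{\mathcal O(1)}$ times. With probability at least $2/3$, no target $\Pi\le\mathsf{OPT}$ is rejected. In that case, the upper bound always exceeds $\mathsf{OPT}$, so the final lower bound is at least $\mathsf{OPT}$. □

For a set $T$ of bins, let $P(T)$ be the polytope of all $(x,y)$ such that $x$ is a fractional packing into $T$ and
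$$\begin{aligned}
&p(x)\ge\Pi,\\
&q_jy_j\le s_j(x)\le B_jy_j&&\forall\,j\in T,\\
&0\le x_{i,j}\le y_j\le1&&\forall\,i,\ \forall\,j\in T.
\end{aligned}$$
If $\Pi\le\mathsf{OPT}$ and $S^*\subseteq T$, then $(x^*,y^*)\in P(T)$.

Let $\nu(T)$ be the maximum of $\min_{j\in T}y_j$ over $P(T)$, where the empty minimum is one. If $\nu(T)<1$, linear programming duality provides, in polynomial time, a probability vector $\omega$ on $T$ such that
$$\sum_{j\in T}\omega_jy_j\le\nu(T)\qquad\forall\,(x,y)\in P(T).\tag{3}$$
When $\nu(T)$ is small, a bin drawn from $\omega$ is therefore unlikely to belong to $S^*$. Our trial repeatedly closes such a bin.

**Algorithm 1 (Closing Bins According to the Dual Solution).**

*Step 1:* Include each bin in $T$ independently with probability $1/(1+\rho)$.

*Step 2:* If $P(T)=\emptyset$, fail. If $\nu(T)\ge\rho$, round a maximizer by Lemma 8 and return the result.

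*Step 3:* Draw a bin from the distribution $\omega$ in (3), remove it from $T$, and go to Step 2.

**Theorem 10.** *If $\lambda<1-1/\delta$, there is a $\lambda$-algorithm for $\delta$-small instances with base $1+\lambda+1/\delta$. It exceeds the capacities by a factor of at most $1+1/\delta$.*

**Proof.** By Lemma 8, each output of Algorithm 1 has profit at least $\Pi$ and loads in $[\lambda q_j,\,B_j+q_j/\delta]$.

Let $\Pi\le\mathsf{OPT}$. We claim that, if Step 2 is entered with $T\supseteq S^*$, the trial succeeds with probability at least $(1-\rho)^{|T\setminus S^*|}$. If $\nu(T)\ge\rho$, it succeeds at once. This includes the case $T=S^*$. Otherwise, applying (3) to $y^*$ shows that $\omega(S^*)<\rho$. Step 3 then removes a bin outside $S^*$ with probability more than $1-\rho$, and the claim follows by induction.

Averaging over Step 1, the success probability is at least
$$\prod_{j\in S^*}\frac1{1+\rho}\cdot\prod_{j\notin S^*}\left(\frac\rho{1+\rho}+\frac{1-\rho}{1+\rho}\right)=(1+\rho)^{-m}.$$
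Lemma 9 completes the proof. □

Together with Corollary 7, this establishes the threshold.

**Corollary 11.** *Assume $\sigma=1$ and consider $\delta$-small instances. A $\lambda$-algorithm with base below 2 exists if $\lambda<1-1/\delta$ and does not exist if $\lambda>1-1/\delta$. In the former case, the infimum of the possible bases is $1+\Theta(\lambda+1/\delta)$, with absolute constants.*

## 5. GAP-MQ with Large Violation Factors

When $1/\delta$ is negligible compared with $\lambda$ and both are small, the exponents in Theorem 10 and Corollary 5(a) differ by a factor of about $e$. In this section, we close this gap by a different algorithm.

**Theorem 12.** *For every $\epsilon>0$, there is $\rho_0>0$ with the following property. If $\rho=\lambda+1/\delta\le\rho_0$, there is a $\lambda$-algorithm for $\delta$-small instances with base $\exp((1+\epsilon)\rho/e)$. It exceeds the capacities by a factor of at most $2+1/\delta$.*

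Fix a rational $\eta\in(0,1/10)$. We will sample bins according to a point of the linear relaxation in which no feasible solution is badly underrepresented. This is an approximately proportionally fair point, which we compute by an iteration in the style of Khachiyan [19].

**Lemma 13.** *There is a polynomial time procedure that, whenever $\Pi\le\mathsf{OPT}$, returns a set $J\supseteq S^*$ and a point $(x,y)\in P(J)$ with*
$$y_j\ge\frac1{2m}\quad\forall\,j\in J\qquad\text{and}\qquad\sum_{j\in S^*}\frac1{y_j}\le(1+\eta)m.$$

**Proof.** Start with the set $J$ of all bins. While some $j\in J$ satisfies $y_j<1$ throughout $P(J)$, remove it. Fail if $P(J)$ becomes empty. If $\Pi\le\mathsf{OPT}$, no bin of $S^*$ is removed. If $J$ ends up empty, there is nothing more to prove. Otherwise, every $j\in J$ has a point of $P(J)$ with $j$th coordinate $y_j=1$. Let $(x,y)$ be the average of these points, so that $y_j\ge1/m$.

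Now find a vertex $(x',y')$ of $P(J)$ that maximizes $A:=\sum_{j\in J}y'_j/y_j$. If $A>(1+\eta)m$, replace $(x,y)$ by $(1-t)(x,y)+t(x',y')$, where $t:=\eta/(4m)$, and repeat. Each such step multiplies $\prod_jy_j$ by
$$\prod_{j\in J}\left(1-t+t\frac{y'_j}{y_j}\right)\ge(1-t)^m(1+tA)\ge\left(1-\frac\eta4\right)\left(1+\frac{(1+\eta)\eta}4\right)\ge1+\frac{\eta^2}8.$$
The product starts at $m^{-m}$ or more and never exceeds one, so there are $\mathcal O(\eta^{-2}m\log m)$ steps. Each step adds one vertex to a convex combination, so all encoding lengths stay polynomial.

At termination, $\sum_jy'_j/y_j\le(1+\eta)m$ holds throughout $P(J)$. Applying this to a point with $y'_j=1$ gives the first claim, and applying it to $y^*$ gives the second. □

We set $\rho':=\rho/(1-2\eta)^2$ and $\pi_j:=\min\{1,y_j/\rho'\}$ for $j\in J$.

**Algorithm 2 (Sampling Bins from a Fair Point).**

*Step 1:* Compute $J$ and $(x,y)$ by Lemma 13, and fail if that procedure fails.

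*Step 2:* Include each $j\in J$ in $T_0$ independently with probability $\pi_j$.

*Step 3:* Choose a set uniformly among all sets of at most $\rho^2m$ bins, and remove it from $T_0$ to obtain $T$.

*Step 4:* Search by linear programming for a fractional packing into $T$ with profit at least $\Pi$ and all loads in $[\rho q_j,2B_j]$. If one exists, round it by Lemma 8. Otherwise, fail.

We call $T$ *good* if Step 4 succeeds for it. Bins outside $S^*$ take items away from the optimal packing, and we cannot afford any loss of profit. The next lemma shows that the relaxed minimum quantities leave enough room to compensate.

**Lemma 14.** *Let $\rho$ be sufficiently small in terms of $\eta$, and let $\Pi\le\mathsf{OPT}$. Let $R$ contain each $j\in J$ independently with probability $\pi_j$. With probability at least $\eta/(4m)$, a good set can be obtained from $R\cup S^*$ by removing at most $\rho^2m$ bins.*

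**Proof.** We assume $\rho'\le\eta/4$. A bin $j\in R$ requests the fraction
$$a_{i,j}:=(1-2\eta)\,x_{i,j}/\pi_j$$
of item $i$. Let $L_j:=\sum_is_{i,j}a_{i,j}$. Since $y_j/\pi_j=\max\{y_j,\rho'\}$ and $x_{i,j}\le y_j$, we have
$$(1-2\eta)\rho'q_j\le L_j\le B_j,\qquad\text{and}\qquad a_{i,j}\le\rho'\ \text{ whenever }\pi_j<1.\tag{4}$$

Call item $i$ *overloaded* if $\sum_{j\in R}a_{i,j}>1-\eta$. Call a bin $j\in R$ *bad* if the overloaded items contribute more than $\eta L_j$ to $L_j$. Let $\mathcal E$ be the event that at most $\rho^2m$ bins are bad.

We first bound the probabilities of these events. Condition on up to two given bins belonging to $R$. By (4), the total request for an item then has mean at most $1-2\eta+2\rho'\le1-3\eta/2$. Its variance is at most $\rho'$, and each of its random terms is at most $\rho'$. By Bernstein's inequality, the item is overloaded with probability at most
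$$\gamma:=\exp\left(-\eta^2/(9\rho')\right).$$
By Markov's inequality, given $j,j'\in R$, bin $j'$ is bad with probability at most $\gamma/\eta$. A second application shows that $\mathcal E$ fails with probability at most $\gamma/(\eta\rho^2)$, both unconditionally and given $j\in R$. For small $\rho$, it follows that $\Pr[\mathcal E]\ge1-\eta/2$ and that, for all $i,j$,
$$\Pr[\,i\text{ is not overloaded, }j\text{ is not bad, and }\mathcal E\text{ holds}\mid j\in R\,]\ge1-\frac{3\gamma}{\eta\rho^2}\ge1-\frac\eta2.\tag{5}$$

Next, we construct a fractional packing. Let $p^*_i$ be the profit of item $i$ in $x^*$, which is zero if $i$ is not packed, and put $d_{i,j}:=p_{i,j}-p_i^*$. If $j\in R$ is not bad and $i$ is not overloaded, set
$$a'_{i,j}:=\begin{cases}a_{i,j}&\text{if }d_{i,j}\ge0,\\(1-\eta)\,a_{i,j}&\text{if }d_{i,j}<0.\end{cases}$$
In all other cases, set $a'_{i,j}:=0$. The rest of each item goes to its bin in the optimal packing:
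$$\hat x_{i,j}:=a'_{i,j}+\Big(1-\sum_ka'_{i,k}\Big)x^*_{i,j}.$$

Since $\sum_ka'_{i,k}\le1-\eta$, this is a fractional packing. It uses the set $T$ consisting of $S^*$ and the bins of $R$ that are not bad. Every bin of $S^*$ has load at least $\eta q_j\ge\rho q_j$. By (4), every other bin of $T$ has load at least $(1-\eta)^2L_j\ge\rho q_j$. All loads are at most $2B_j$.

It remains to consider the profit. With $\Delta:=\mathsf{OPT}-\Pi\ge0$, we have
$$p(\hat x)-\Pi=\Delta+\sum_{i,j}a'_{i,j}d_{i,j}.$$
Let $D^\pm:=(1-2\eta)\sum_{i,j}x_{i,j}\max\{\pm d_{i,j},0\}$. Since $\sum_{i,j}x_{i,j}d_{i,j}\ge p(x)-\mathsf{OPT}\ge-\Delta$, we have $D^-\le\Delta+D^+$.

If $\Delta+D^+=0$, then $D^-=0$ and $p(\hat x)\ge\Pi$ always holds, so the event $\mathcal E$ suffices. Otherwise, let $G$ equal $p(\hat x)-\Pi$ on $\mathcal E$ and zero outside $\mathcal E$. By (5) and the definition of $a'$,
$$\mathbb E[G]\ge\left(1-\frac\eta2\right)(\Delta+D^+)-(1-\eta)D^-\ge\frac\eta2(\Delta+D^+).$$
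On the other hand, $\pi_j\ge y_j\ge1/(2m)$ implies $G\le2m(\Delta+D^+)$. Hence, $\Pr[G>0]\ge\eta/(4m)$. If $G>0$, then $T$ is good and arises from $R\cup S^*$ by removing at most $\rho^2m$ bins. □

**Proof of Theorem 12.** By Lemma 8, each output of Algorithm 2 has profit at least $\Pi$ and loads in $[\lambda q_j,\,2B_j+q_j/\delta]$.

Let $\Pi\le\mathsf{OPT}$. Since $\ln u\le u/e$ for all $u>0$, Lemma 13 gives
$$-\ln\Pr[T_0\supseteq S^*]=\sum_{j\in S^*}\ln\frac1{\pi_j}\le\sum_{j\in S^*}\frac{\rho'}{e\,y_j}\le\frac{(1+\eta)\rho'm}e.$$
Conditioned on $T_0\supseteq S^*$, the set $T_0$ is distributed like $R\cup S^*$ in Lemma 14. Step 3 chooses among at most $e^{H(\rho^2)m}$ sets. The trial therefore succeeds with probability at least
$$\frac\eta{4m}\exp\left(-\left(\frac{(1+\eta)\rho}{e(1-2\eta)^2}+H(\rho^2)\right)m\right).$$
We have $H(\rho^2)=o(\rho)$ as $\rho\to0$. Choosing first $\eta$ and then $\rho_0$ sufficiently small, the claim follows from Lemma 9. □

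For $\lambda=1/\beta$ and $\delta\ge\beta^2$, we have $\rho=(1+o(1))/\beta$. For large $\beta$, the capacities are exceeded by a factor of less than $3\le\beta$. Theorem 12 and Corollary 5(a) thus yield matching bounds.

**Corollary 15.** *Assume $\sigma=1$. On $\delta$-small instances with $\delta\ge\beta^2$, the infimum of the bases of randomized $(1,\beta)$-approximation algorithms is*
$$\exp\left(\frac{1+o(1)}{e\beta}\right)\qquad(\beta\to\infty),$$
*both for GAP-MQ and for SAP.*

## 6. Future Research

The threshold itself remains open: can the guarantee $\lambda=1-1/\delta$ be obtained with a base below 2? For $\delta=2$, our bounds leave the interval $[3^{1/3},2]$, assuming $\sigma=1$. It would also be interesting to know whether $5/4$ and $3^{1/3}$ are the optimal bases for very small items at $\lambda=1/2$ and just above $\lambda=1/2$, respectively. Finally, we do not know whether our algorithms can be derandomized without increasing their bases.
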